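# Provable Memorization in Stochastic Convex Optimization: Distribution-Free Audits and the Price of Deniability

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias, Dziugaite, Haghifam, Livni and Roy showed that every accurate learner for stochastic convex optimization (SCO) can be traced by an adversary who is told the data distribution. We ask whether memorization can be proved from the model and the dataset alone. We study *audits*: tests whose false-alarm probability is small for every fixed model and every i.i.d. source, and which receive no reference data and no description of the learner. We determine their worst-case power up to constant factors.

Let $N$ be the optimal sample complexity, which is of order $1/\varepsilon^2$ for Lipschitz losses and $1/\varepsilon$ under strong convexity. At every sample size from $N$ to order $N^2$, there is a problem on which one explicit audit detects every accurate learner with false-alarm probability $e^{-\Omega(N)}$. This exponent is optimal. Beyond order $N^2$ samples, every audit can be evaded on every problem. For smooth losses, the threshold is $N$ times the condition number. We also derive a defense against exact reconstruction and a tight $n^{-1/4}$ rate for learning from a posterior draw of the data distribution.

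## 1 Introduction

Several results show that learning can require memorization [Fel20, BBFST21, FKL25]. In stochastic convex optimization, Attias et al. [ADHLR24] proved that every learner with excess error $\varepsilon$ has conditional mutual information (CMI) $\Omega(1/\varepsilon^2)$ on some distribution. Under strong convexity the bound is $\Omega(1/\varepsilon)$. They also constructed adversaries that recognize this many training examples. Their CMI bounds hold at every sample size, provided that the dimension is large enough.

These conclusions concern an observer who knows something the learner does not. CMI conditions on a supersample containing fresh examples, and the tracing adversary is given the population distribution. Kaplan, Mansour, Nissim and Stemmer [KMNS25] have questioned whether such results demonstrate memorization in the model or reflect the observer's side information. The same issue arises in practice. Someone who wants to prove that a dataset was used for training rarely knows its distribution or holds fresh samples from it, and so cannot calibrate a membership test [ZDKT24].

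We therefore ask:

> *Must an accurate model, together with its training set, contain a proof that it was trained on that set?*

By a proof we mean a statistical test whose validity assumes only that the examples are i.i.d. This is a demanding requirement. Low training loss is no proof, and neither is high correlation with the examples, because an independent model can show both under a suitable distribution. Moreover, the learner may know the test and try to avoid it.

### 1.1 Contributions

**Key result: a threshold at the square of the sample complexity.**

The answer is yes up to a critical sample size and no beyond it. Write $N$ for the ordinary sample complexity and $\kappa$ for the effective condition number, both defined in Section 3.

- *Below the threshold.* If $N\le n\lesssim\kappa N$, there is a problem on which a fixed audit detects every accurate learner with false-alarm probability $e^{-\Omega(N)}$. Whenever learning is possible with $O(N)$ examples, no audit can do this with a larger order of exponent.
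- *Above the threshold.* If $n\gtrsim\kappa N$, then for every problem and every audit there is an accurate learner that passes the audit under all distributions. For every prior on distributions, a single learner passes all audits on average over that prior.

| Losses | Samples to learn, $N$ | Samples to learn and evade audits, $\kappa N$ |
|---|---|---|
| Convex, Lipschitz | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| Strongly convex, Lipschitz | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Convex, Lipschitz, smooth | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| Linear | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

The first two rows are the classes studied in [ADHLR24]. In both, the amount of memorization found there, $\Theta(N)$, can be exhibited without side information. Unlike CMI, this evidence disappears at a finite, dimension-free sample size. The hard instances of [ADHLR24] have $\kappa=O(1)$, so the threshold requires a different construction.

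**Reconstruction without knowledge of the distribution.** Above the threshold, every fixed attack that tries to recover training examples from a model can be defeated on all distributions of high min-entropy. For linear losses, $O(1/\varepsilon^2)$ examples suffice.

**Learning from ideal synthetic data.** Suppose a curator knows the correct prior and releases one exact posterior draw of the data distribution. In the worst case, the best model computable from this release has excess error of order $n^{-1/4}$. The real data allow $n^{-1/2}$.

**Dimension.** For the first two classes in the table, our construction has dimension $O(n)$ whenever $n=O(N)$. Near the threshold its dimension is exponential. For quadratic losses we prove that this growth is necessary, with a matching exponent.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 gives definitions. Sections 4 and 5 state the results and their implications. Sections 6 and 7 describe the audit and the evading learners. The appendices contain the remaining proofs.

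## 2 Related Work

**Necessity of memorization.** Feldman [Fel20] treats label memorization. Brown et al. [BBFST21] and Feldman, Kornowski and Lyu [FKL25] bound the information in a model conditioned on the data distribution. In SCO, [ADHLR24] uses the CMI framework of [SZ20], and Voitovych et al. [VHA+25] extend tracing to $\ell_p$ geometries. Levi and Dagan [LD26] turn tracing into reconstruction for an adversary who designs the distribution and has access to its parameter. Our audit has no such information and remains valid outside the family of hard distributions.

**The attacker's knowledge.** Dwork et al. [DSSUV15] trace mean estimators on product distributions using one fresh reference example. Haghifam, Smith and Ullman [HSU25] study how many reference examples are needed to compete with an informed attacker. Kaplan et al. [KMNS25] give the attacker only a prior and show that the empirical average resists extraction under the fingerprinting prior. For exact extraction, Corollary 5.1 gives such a guarantee for every SCO problem and every prior of high min-entropy.

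**Proofs of training.** Dataset inference [MYP21, MJPD24] compares a suspect dataset with held-out data. Zhang et al. [ZDKT24] explain the difficulty of controlling false positives, and propose canaries, watermarks and extraction as alternatives. The permutation test of Oren et al. [OMC+24] is a sound audit in our sense. It detects dependence on the order of the examples, so a learner defeats it by shuffling. We know of no earlier audit that is sound for all i.i.d. sources and is proved to detect all accurate learners.

**Techniques.** Our loss uses the random-coordinate penalty of Shalev-Shwartz et al. [SSSS09]. We hide the coordinates by a random rotation, as in oracle lower bounds [WS16], although our learner sees each loss function in full. Splitting the problem into independent blocks follows [Fel20, BBFST21]. The upper bound builds on stability under regularization [BE02] and on the standard symmetry between a posterior draw and the truth; see, for example, [RV14]. Theorem 4.2 compares exchangeable and i.i.d. sampling in the spirit of [Vov86].

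## 3 Preliminaries

**Notation.** Vector norms are Euclidean, logarithms are natural, and $[n]=\{1,\dots,n\}$. Data spaces are standard Borel, and losses, algorithms and audits are measurable.

### 3.1 Stochastic Convex Optimization

A problem is a triple $(\Theta,\mathcal Z,f)$. The set $\Theta$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and each $f(\cdot,z)$ is convex and $1$-Lipschitz on $\Theta$. By subtracting a function of $z$, we may assume that $f$ is bounded. For a distribution $\mathcal D$ on $\mathcal Z$, put

$$F_{\mathcal D}(\theta)=\mathbb E_{Z\sim\mathcal D}f(\theta,Z),\qquad \operatorname{err}_{\mathcal D}(\theta)=F_{\mathcal D}(\theta)-\min_\Theta F_{\mathcal D}.$$

**Definition 3.1.** An *$(\varepsilon,\delta)$-learner* with $n$ samples is a randomized map from $S\in\mathcal Z^n$ to $\hat\theta\in\Theta$ such that, for every $\mathcal D$ and $S\sim\mathcal D^n$, we have $\operatorname{err}_{\mathcal D}(\hat\theta)\le\varepsilon$ with probability at least $1-\delta$.

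For $0\le\lambda\le1$ and $\lambda\le\beta\le\infty$, let $\mathcal C(\lambda,\beta)$ be the class of problems, in all dimensions, with $\lambda$-strongly convex and $\beta$-smooth losses. For $\beta<\infty$, smoothness means that the loss is differentiable and that its gradient on $\Theta$ is $\beta$-Lipschitz with norm at most one. The value $\beta=\infty$ imposes no condition.

For $0<\varepsilon\le1$, define

$$\bar\lambda=\max\{\lambda,\varepsilon\},\qquad \bar\beta=\max\{\bar\lambda,\min\{\beta,1/\varepsilon\}\},\qquad N=\frac1{\bar\lambda\varepsilon},\qquad \kappa=\frac{\bar\beta}{\bar\lambda}.$$

We will use the relations

$$\bar\beta\le\frac1\varepsilon,\qquad 1\le\kappa\le N,\qquad \kappa N=\frac{\bar\beta}{\bar\lambda^2\varepsilon}.\tag{1}$$

Up to constants, $N$ is the usual dimension-free sample complexity at constant confidence [SSSS09].

### 3.2 Audits

**Definition 3.2 (Sound audit).** An *audit* is a function $Q:\Theta\times\mathcal Z^n\to[0,1]$, interpreted as the probability of raising an alarm. It is *$\xi$-sound* if

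$$\mathbb E_{S\sim\mathcal D^n}Q(\theta,S)\le\xi\qquad\text{for every }\theta\in\Theta\text{ and every distribution }\mathcal D.$$

Soundness protects every model chosen independently of $S$, including one chosen with full knowledge of $\mathcal D$.

**Definition 3.3 (Unavoidable evidence).** An audit *detects all learners* if, for every $(\varepsilon,1/10)$-learner with $n$ samples, there is a distribution under which $\mathbb E\,Q(\hat\theta,S)\ge1/2$. Let $\operatorname{Ev}(n)$ be the supremum of $\log(1/\xi)$ over all problems in $\mathcal C(\lambda,\beta)$ and all $\xi$-sound audits that detect all learners.

## 4 Main Results

### 4.1 Evidence Below the Threshold

**Theorem 4.1 (Provable memorization).** *There are universal constants $c,C>0$ with the following property. Let $\varepsilon\le c$ and $N\le n\le c\kappa N$. There exist a problem in $\mathcal C(\lambda,\beta)$ of dimension*

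$$d\le N\exp\!\left(\frac{Cn^2}{\kappa N}\right),$$

*a deterministic $e^{-cN}$-sound audit $Q$, and a prior $\pi$ on distributions such that the following holds.*

*Draw $\mathcal D\sim\pi$ and $S\sim\mathcal D^n$. Let $\hat\theta\in\Theta$ be the output of any algorithm given $S$ and at most $cN$ additional independent examples from $\mathcal D$, which the audit does not see. Then*

$$\mathbb P\big(\operatorname{err}_{\mathcal D}(\hat\theta)\le\varepsilon\ \text{ and }\ Q(\hat\theta,S)=0\big)\le4e^{-cN}.$$

*In particular, every $(\varepsilon,\delta)$-learner raises the alarm with probability at least $1-\delta-4e^{-cN}$ under some distribution.*

The audit only computes inner products and solves least-squares problems with one linear constraint. The allowance of $cN$ undisclosed examples is optimal in order, since a learner with $O(N)$ of them can ignore $S$. The next theorem shows that the exponent in the soundness bound is also optimal.

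**Theorem 4.2 (Matching bound on the evidence).** *Suppose a learner runs an arbitrary algorithm on a uniformly random ordered selection of $k$ of its $n$ examples. For every $\xi$-sound audit and every distribution,*

$$\mathbb E\,Q(\hat\theta,S)\le e^k\xi.$$

### 4.2 Deniability Above the Threshold

**Theorem 4.3 (Deniable learning).** *Fix a problem in $\mathcal C(\lambda,\beta)$, and let $\delta\in(0,1)$ and $n\ge4096\,\kappa N\log(e/\delta)$. There is a deterministic map $\mathcal D\mapsto\bar\theta_{\mathcal D}\in\Theta$ such that:*

*(a) For every audit $Q$, there is an $(\varepsilon,\delta)$-learner satisfying, for every $\mathcal D$,*

$$\mathbb E\,Q(\hat\theta,S)\le\mathbb E\,Q(\bar\theta_{\mathcal D},S)+\delta.$$

*If $Q$ is $\xi$-sound, the right-hand side is at most $\xi+\delta$.*

*(b) For every prior $\pi$, there is an $(\varepsilon,\delta)$-learner such that, when $\mathcal D\sim\pi$ and $S\sim\mathcal D^n$, the laws of $(\hat\theta,S)$ and $(\bar\theta_{\mathcal D},S)$ are within total variation distance $\delta$.*

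Both learners are accurate under every distribution. In part (b), even an observer holding the whole training set cannot distinguish the output from a model that never saw it.

**Corollary 4.4 (The threshold).** *Let $\varepsilon\le c$ and $C'=14000$. Then*

$$cN\le\operatorname{Ev}(n)\le322N\quad\text{if }C'N\le n\le c\kappa N,$$

$$\operatorname{Ev}(n)\le1\quad\text{if }n\ge C'\kappa N.$$

### 4.3 Dependence on the Dimension

When $\beta\le2$, the losses constructed for Theorem 4.1 are quadratic on $\Theta$. For such losses, the exponent $n^2/(\kappa N)$ in the dimension has the right order once $n$ exceeds a large constant multiple of $N$.

**Theorem 4.5 (Quadratic losses).** *Consider a $d$-dimensional problem in $\mathcal C(\lambda,\beta)$ with $\beta\le1/\varepsilon$ and*

$$f(\theta,z)=\tfrac12\langle\theta,A_z\theta\rangle-\langle x_z,\theta\rangle,\qquad\lambda I\preceq A_z\preceq\beta I.$$

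*Put $\ell=\log(e/\delta)$. The conclusions of Theorem 4.3 hold, with $2\delta$ in place of $\delta$, whenever*

$$n\ge512N\ell+64\sqrt{\kappa N\ell\log(d/\delta)}.$$

**Remark 4.6 (Scope).** The audit certifies the use of a dataset and does not name individual examples. It is sound universally, but its detection guarantee concerns a constructed problem. The evading learners need not be computationally efficient. They are also still subject to the lower bounds of [ADHLR24], so deniability is not a substitute for differential privacy. For general Lipschitz losses, we leave open whether polynomial dimension suffices to reach the threshold $\varepsilon^{-4}$.

## 5 Implications

### 5.1 Limits of Reconstruction Without Side Information

A *reconstruction attack* is a possibly randomized map $R$ from models to lists of at most $M$ data points. It succeeds if its list contains a training example. A distribution has min-entropy at least $H$ if each of its atoms has mass at most $2^{-H}$.

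**Corollary 5.1.** *Under the assumptions of Theorem 4.3, for every attack $R$ there is an $(\varepsilon,\delta)$-learner against which $R$ succeeds with probability at most $nM2^{-H}+\delta$, under every distribution of min-entropy at least $H$. For every prior supported on such distributions, one learner achieves this bound against all attacks, on average over the prior.*

*Proof.* Let $Q(\theta,S)$ be the probability that $R(\theta)$ meets $S$. For fixed $\theta$, a union bound gives $\mathbb E\,Q(\theta,S)\le nM2^{-H}$. Apply parts (a) and (b) of Theorem 4.3. ∎

The problem in [LD26] is linear, so $\kappa=1$. If the attacker loses access to the distribution, $O(1/\varepsilon^2)$ examples suffice to prevent exact reconstruction there, provided that $2^H\gg nM$.

### 5.2 Learning from a Posterior Draw

Given $\mathcal D\sim\pi$ and $S\sim\mathcal D^n$, let $\mathcal D'$ be a conditionally independent draw from the posterior of $\mathcal D$ given $S$. Access to $\mathcal D'$ includes access to unlimited synthetic data from it.

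**Corollary 5.2.** *For the problem and prior of Theorem 4.1, every model computed from $\mathcal D'$ and independent randomness has excess error at most $\varepsilon$ under $\mathcal D$ with probability at most $5e^{-cN}$.*

*Conversely, under the assumptions of Theorem 4.3 and for every prior, $\bar\theta_{\mathcal D'}$ has excess error at most $\varepsilon$ under $\mathcal D$ with probability at least $1-2\delta$.*

*Proof.* The pairs $(\mathcal D',S)$ and $(\mathcal D,S)$ have the same law. Hence, conditioned on $\mathcal D'$, the sample is i.i.d. and independent of the model. The audit therefore raises an alarm with probability at most $e^{-cN}$. The model is also the output of a randomized algorithm applied to $S$, so Theorem 4.1 gives the first claim.

For the converse, the learner constructed for Theorem 4.3(b) outputs $\bar\theta_{\mathcal D'}$ with probability at least $1-\delta$, and it is accurate with probability at least $1-\delta$. ∎

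For convex Lipschitz losses, this gives sample complexity $\Theta(\varepsilon^{-4})$, or a rate of $n^{-1/4}$.

## 6 Overview of the Audit

Complete proofs for this section appear in Appendix B. We take $c=10^{-22}$ and make no attempt to optimize constants.

### 6.1 Construction of a Hard Problem Instance

Under the assumptions of Theorem 4.1, set

$$\alpha=\max\{\lambda,4\cdot10^5\varepsilon\},\qquad B=\Big\lfloor\frac{10^{-5}}{\alpha\varepsilon}\Big\rfloor,\qquad p=\frac{10^{21}n}{\kappa N},\qquad K=\frac{100n}{B},$$

$$m=\lceil1000K^2\rceil,\qquad r=\lceil10^4(m+1)e^{4pn}\rceil,\qquad q=1+m+r,\qquad d=Bq.$$

Write $\theta\in\mathbb R^d$ as $B$ blocks $\theta_b\in\mathbb R^q$. Let $\Theta$ be the ball of radius $1/4$.

A data point is a triple $z=(b,x,P)$, where $b\in[B]$, $x\in\mathbb R^q$ satisfies $\|x\|^2\le2$, and $P$ is an orthogonal projection on $\mathbb R^d$. The loss is

$$f(\theta,(b,x,P))=\frac\alpha2\|\theta\|^2-\frac14\langle\theta_b,x\rangle+h(\|P\theta\|),\tag{2}$$

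where $h$ is the Huber function

$$h(t)=\begin{cases}\bar\beta t^2/4,&t\le1/(2\bar\beta),\\ t/4-1/(16\bar\beta),&t>1/(2\bar\beta).\end{cases}$$

To define the prior, draw independent Haar-distributed orthogonal $q\times q$ matrices $U_1,\dots,U_B$. Name the columns of $U_b$

$$u_b,\qquad e_{b,1},\dots,e_{b,m},\qquad v_{b,1},\dots,v_{b,r}.$$

We call the last $r$ columns *decoys* and write $\Pi_b$ for the projection onto their span. An example from $\mathcal D_U$ is generated in two independent steps.

1. Choose $(b,j)$ uniformly from $[B]\times[m]$, and put $x=u_b+e_{b,j}$.
2. Select each decoy of each block independently with probability $p$. Let $P$ project onto the span of the selected decoys, each placed in its own block.

### 6.2 The Audit and Its Soundness

Rescale the blocks of the model by setting $w_b=4\alpha B\,\theta_b$.

**Definition 6.1.** Vectors $x_1,\dots,x_k$ *flag* a vector $w$ if $k\ge2$ and both of the following hold:

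1. $\langle x_i,x_j\rangle=1+\mathbf 1[i=j]$ for all $i,j$.
2. There is $a\in\mathbb R^k$ with
$$\sum_i a_i\ge\frac12\qquad\text{and}\qquad\Big\|w-\sum_i a_ix_i\Big\|\le\frac1{3\sqrt k}.$$

Block $b$ is *flagged* if the vectors $x$ from all examples of $S$ with block index $b$ flag $w_b$. **The audit raises an alarm if at least $0.92B$ blocks are flagged.**

**Lemma 6.2.** *For every fixed $w$, every $k$, and every distribution on $\mathbb R^q$, the probability that $k$ independent draws flag $w$ is at most $10/11$. Consequently, the audit is $e^{-B/7000}$-sound.*

The reason is that a fixed vector flagged by most samples would be flagged by two independent samples at once. The first condition forces the two approximations in the second condition too far apart for this to happen.

### 6.3 Properties of Accurate Learners

Let $\mu_b=u_b+\frac1m\sum_je_{b,j}$. Accuracy forces most blocks to be near $\mu_b$ and to have very little weight on decoys.

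**Lemma 6.3.** *Fix $U$ and suppose $\operatorname{err}_{\mathcal D_U}(\theta)\le\varepsilon$. All but at most $0.02B$ blocks satisfy*

$$\|w_b-\mu_b\|\le\frac14\qquad\text{and}\qquad\|\Pi_bw_b\|\le\frac1{6\sqrt K}.\tag{3}$$

Now consider the experiment in Theorem 4.1. Let $k_b$ be the number of examples of $S$ with block index $b$. A decoy is *unseen* if no example given to the algorithm selects it. Call block $b$ *regular* if:

- no undisclosed example has block index $b$;
- $2\le k_b\le K$, and these $k_b$ examples have distinct indices $j$;
- at least $5000(m+1)$ of its decoys are unseen.

**Lemma 6.4.** *With probability at least $1-3e^{-B/7000}$, at most $0.05B$ blocks are not regular.*

For the algorithm's output, let $y_b$ be the component of $w_b$ orthogonal to the vectors $x$ from $S$ in block $b$. The next lemma says that the algorithm can rarely leave the span of these vectors without putting weight on decoys. It needs no accuracy assumption.

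**Lemma 6.5.** *With probability at least $1-e^{-B/7000}$, all but at most $0.01B$ regular blocks satisfy*

$$\|y_b\|\le2\|\Pi_by_b\|.\tag{4}$$

### 6.4 Why the Threshold Is $\kappa N$

*Proof sketch of Theorem 4.1.* There are $B=\Theta(N)$ blocks, each with about $k=n/B$ examples. To avoid an alarm, an accurate learner must move a constant fraction of the vectors $w_b$ a distance of order $1/\sqrt k$ from their sample spans. In the original scale, the total displacement has order $1/(\bar\lambda\sqrt n)$.

By Lemma 6.5, a constant fraction of this displacement falls on decoys. A fresh example penalizes each decoy with probability $p$, which in the quadratic range of $h$ costs order $p\bar\beta/(\bar\lambda^2n)$. We can make this cost exceed $\varepsilon$ with $p\le1/2$ as long as $n\lesssim\bar\beta/(\bar\lambda^2\varepsilon)=\kappa N$. ∎

## 7 Overview of the Deniable Learners

The learners compute a set of candidate models that contains a model determined by the population alone, and all of whose members are accurate. They may then choose among the candidates in any data-dependent way. Proofs appear in Appendix C.

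Define

$$G_{\mathcal D}(\theta)=F_{\mathcal D}(\theta)+\frac\varepsilon2\|\theta\|^2,\qquad G_S(\theta)=\frac1n\sum_{i=1}^nf(\theta,Z_i)+\frac\varepsilon2\|\theta\|^2.$$

Let $\theta_{\mathcal D}$ be the minimizer of $G_{\mathcal D}$ on $\Theta$. Fix a finite $\varepsilon/4$-net $\Gamma\subseteq\Theta$, and let $\bar\theta_{\mathcal D}$ be the net point nearest to $\theta_{\mathcal D}$, with ties broken in a fixed order. Put $\eta=(1+\sqrt{2\log(1/\delta)})/\sqrt n$ and

$$T(S)=\{\theta\in\Theta:\ G_S(\theta)\le G_S(\theta')+\eta\|\theta-\theta'\|\ \text{ for all }\theta'\in\Theta\},$$

$$\Gamma(S)=\{\theta\in\Gamma:\ \operatorname{dist}(\theta,T(S))\le\varepsilon/4\}.$$

Both sets are nonempty, because $T(S)$ contains the minimizer of $G_S$.

**Lemma 7.1.** *Under the assumptions of Theorem 4.3, for every $\mathcal D$, with probability at least $1-\delta$ the set $\Gamma(S)$ contains $\bar\theta_{\mathcal D}$ and all its members have excess error at most $\varepsilon$.*

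For Theorem 4.3(a), the learner chooses the candidate least likely to raise an alarm. For part (b), it chooses the candidate associated with a posterior draw.

## A Technical Lemmas

**Lemma A.1.** *Consider $B$ independent events. If each has probability at most $1/1000$, then more than $B/100$ occur with probability at most $e^{-B/7000}$. If each has probability at most $10/11$, then at least $0.92B$ occur with probability at most $e^{-B/7000}$.*

*Proof.* In both cases the threshold exceeds the mean by at least $0.009B$. Hoeffding's inequality gives the bound $\exp(-2(0.009)^2B)\le e^{-B/7000}$. ∎

**Lemma A.2.** *If $g_1,\dots,g_n$ are i.i.d. vectors of norm at most one, then with probability at least $1-\delta$,*

$$\Big\|\frac1n\sum_ig_i-\mathbb Eg_1\Big\|\le\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

*Proof.* The left-hand side has expectation at most $1/\sqrt n$. Replacing one vector changes it by at most $2/n$. Apply McDiarmid's inequality. ∎

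We also use three published results.

**Lemma A.3 ([RW82]).** *Let $\phi(\cdot,z)$ be convex and $1$-Lipschitz on $\mathbb R^d$, with $\phi(\theta,Z)$ integrable. Every subgradient of $\mathbb E\phi(\cdot,Z)$ at $\theta$ equals $\mathbb Eg(Z)$ for a measurable selection $g(Z)\in\partial\phi(\theta,Z)$.*

**Lemma A.4 ([SSSS09]).** *For $L$-Lipschitz, $\sigma$-strongly convex losses, the empirical risk minimizer on $k$ examples has expected excess error at most $4L^2/(\sigma k)$.*

**Lemma A.5 (Matrix Chernoff, [Tro12]).** *Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\mathbb EX_i=I$. Then $\frac1n\sum_iX_i\succeq I/2$ with probability at least $1-de^{-n/(8R)}$.*

## B Proofs for the Audit

### B.1 Parameters of the Construction

Since $\varepsilon\le c$, we have $\alpha\le1$ and $10^{-5}/(\alpha\varepsilon)\ge1$. Thus $B\ge10^{-5}/(2\alpha\varepsilon)$. Also $\bar\lambda\le\alpha\le4\cdot10^5\bar\lambda$. Together with $\kappa\le N\le n\le c\kappa N$, these inequalities give

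$$10^{-11}N\le B\le10^{-5}N,\qquad \alpha B\varepsilon\le10^{-5},\qquad\alpha^2B\ge2,\qquad \frac{800}B\le p\le\frac12.\tag{5}$$

We check that the problem belongs to $\mathcal C(\lambda,\beta)$. The function $\theta\mapsto h(\|P\theta\|)$ is convex. Its gradient is the projection of $\bar\beta P\theta/2$ onto the ball of radius $1/4$, so it is $\bar\beta/2$-Lipschitz. The loss (2) is therefore $\alpha$-strongly convex and $(\alpha+\bar\beta/2)$-smooth. Its gradient on $\Theta$ has norm at most $(\alpha+\sqrt2+1)/4<1$.

The range of $n$ implies $\kappa\ge1/c$. Hence $\bar\beta\ge2\alpha$, and $\bar\beta>\bar\lambda$ implies $\bar\beta\le\beta$. The smoothness constant is thus at most $\beta$. If $\beta\le2$, then $\|P\theta\|\le1/4\le1/(2\bar\beta)$ throughout $\Theta$, so the loss is quadratic there.

Finally, $K=O(n/N)$ and $d=O(BK^2e^{4pn})$. Since $1\le(n/N)^2\le n^2/(\kappa N)$, we obtain $d\le N\exp(Cn^2/(\kappa N))$ for a universal $C$.

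### B.2 Proof of Lemma 6.2

There is nothing to prove for $k\le1$. Let $k\ge2$, and let $\rho$ be the probability of flagging $w$. Draw two independent samples $x_1,\dots,x_k$ and $x'_1,\dots,x'_k$.

Partition the indices of each sample into three fixed parts, possibly empty, of size at most $\lfloor k/2\rfloor$. This is possible because $3\lfloor k/2\rfloor\ge k$. Consider the following eleven events:

- each of the two samples flags $w$;
- for each of the nine choices of one part from each sample, their union satisfies condition 1 of Definition 6.1.

Condition 1 passes to subsets, and each union consists of at most $k$ independent draws. Every one of the eleven events therefore has probability at least $\rho$.

Suppose that all eleven occur. Then all $2k$ vectors together satisfy condition 1. Let $a,a'$ be the coefficients supplied by condition 2. By Cauchy–Schwarz, $\|a\|^2,\|a'\|^2\ge1/(4k)$, so

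$$\Big\|\sum_ia_ix_i-\sum_ia'_ix'_i\Big\|^2=\|a\|^2+\|a'\|^2+\Big(\sum_ia_i-\sum_ia'_i\Big)^2\ge\frac1{2k}.$$

Both sums are within $1/(3\sqrt k)$ of $w$, so the left-hand side is at most $4/(9k)$. This is a contradiction. A union bound now gives $11(1-\rho)\ge1$, or $\rho\le10/11$.

For soundness, fix any $\theta$ and any distribution on $\mathcal Z$. Condition on the block indices of all $n$ examples. The vectors within each block are i.i.d., and different blocks are independent. The blocks are therefore flagged independently, each with probability at most $10/11$. Apply Lemma A.1. ∎

### B.3 Proof of Lemma 6.3

Define $\theta^\star$ by $\theta^\star_b=\mu_b/(4\alpha B)$. Since $\|\mu_b\|^2\le2$, (5) gives $\|\theta^\star\|^2\le1/(8\alpha^2B)\le1/16$. Thus $\theta^\star\in\Theta$. Moreover, $P\theta^\star=0$ almost surely. Completing the square in (2) yields

$$\operatorname{err}_{\mathcal D_U}(\theta)=\frac1{32\alpha B^2}\sum_b\|w_b-\mu_b\|^2+\mathbb E\,h(\|P\theta\|).\tag{6}$$

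Both terms are nonnegative. The number of blocks with $\|w_b-\mu_b\|>1/4$ is therefore at most $512\alpha B^2\varepsilon\le B/100$.

Let $J$ be the set of blocks with $\|\Pi_bw_b\|^2>1/(36K)$, and suppose that $|J|>B/100$. For a fresh example, write $P_b$ for the restriction of $P$ to block $b$. For $b\in J$, put

$$X_b=\frac{\|P_bw_b\|^2}{\|\Pi_bw_b\|^2}.$$

These variables are independent, lie in $[0,1]$, and have mean $p$. Their sum has mean $p|J|\ge8$ and variance at most $p|J|$. By Chebyshev's inequality, with probability at least $1/2$ their sum is at least $p|J|/2\ge pB/200$. On that event,

$$\|P\theta\|^2\ge\frac1{16\alpha^2B^2}\cdot\frac{B}{3600n}\cdot\frac{pB}{200}=\frac{p}{1.152\cdot10^7\,\alpha^2n}\ge\frac{400\varepsilon}{\bar\beta}.$$

The last step uses $p=10^{21}n\bar\lambda^2\varepsilon/\bar\beta$ and $\alpha^2\le1.6\cdot10^{11}\bar\lambda^2$.

The Huber function is increasing and satisfies $h(t)\ge\min\{\bar\beta t^2/4,t/8\}$. Since $\bar\beta\le1/\varepsilon$, on this event we have $h(\|P\theta\|)\ge2.5\varepsilon$. The second term of (6) is then at least $1.25\varepsilon$, a contradiction. Hence $|J|\le B/100$. ∎

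### B.4 Proof of Lemma 6.4

We bound five ways in which a block can fail to be regular.

1. *An undisclosed example.* At most $cN\le B/100$ blocks contain one.

2. *Too many examples.* At most $n/K=B/100$ blocks have $k_b>K$.

3. *Too few examples.* If more than $B/100$ blocks have $k_b\le1$, then some set of at least $B/100$ blocks receives at most $B$ examples. For a fixed such set, the number received is binomial with mean at least $n/100\ge1000B$. A Chernoff bound and a union bound show that this happens with probability at most $2^Be^{-n/800}\le e^{-B}$.

4. *A repeated index.* Condition on the block indices. A block with $k_b\le K$ has a repeated index $j$ with probability at most $K^2/m\le1/1000$, independently of the other blocks. By Lemma A.1, at most $B/100$ such blocks have a repetition, except with probability $e^{-B/7000}$.

5. *Too few unseen decoys.* The algorithm receives at most $2n$ examples. Each decoy is independently unseen with probability at least $(1-p)^{2n}\ge e^{-4pn}$. The number unseen in a block is thus binomial with mean at least $10^4(m+1)$. By Chebyshev's inequality, it is below $5000(m+1)$ with probability at most $1/1000$. By Lemma A.1, this affects at most $B/100$ blocks, except with probability $e^{-B/7000}$.

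Adding the counts and the failure probabilities proves the lemma. ∎

### B.5 Proof of Lemma 6.5

Condition on the indices $(b,j)$ and the selected decoy indices of every example, including the undisclosed ones. These choices are independent of $U$ and determine which blocks are regular.

For a regular block, we define two subspaces of the coordinate space $\mathbb R^q$. Let $L_b$ be the span of the vectors $U_b^\top x$ over the examples in the block. Let $W_b$ be the orthogonal complement of the span of $L_b$ and the coordinate axes of the seen decoys. Both subspaces depend only on the choices just fixed.

The space $W_b$ is an orthogonal sum of two parts. One lies in the first $m+1$ coordinates. The other is spanned by at least $5000(m+1)$ unseen decoy coordinates.

Generate the hidden bases as follows. Draw independent Haar matrices $U_b^\circ$. Independently, for each regular block, draw a Haar orthogonal transformation $O_b$ of $W_b$ and extend it by the identity on $W_b^\perp$. For the other blocks let $O_b=I$. Set

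$$U_b=U_b^\circ O_b.$$

By invariance of Haar measure, the matrices $U_b$ have the required joint law.

The matrix $O_b$ fixes $L_b$ and every seen decoy axis pointwise. Consequently, all vectors $x$ and all projections $P$ given to the algorithm are the same for $U$ as for $U^\circ$. After conditioning further on $U^\circ$ and on the algorithm's randomness, the vectors $y_b$ are fixed, while the matrices $O_b$ remain independent and Haar on their subspaces.

Fix a regular block with $y_b\ne0$. Since $(U_b^\circ)^\top y_b\perp L_b$, we can write

$$(U_b^\circ)^\top y_b=y'+y'',$$

where $y'\in W_b$ and $y''$ is supported on the seen decoy coordinates. Then $U_b^\top y_b=O_b^\top y'+y''$. The vector $O_b^\top y'$ is uniform on the sphere of radius $\|y'\|\le\|y_b\|$ in $W_b$. The decomposition of $W_b$ therefore gives

$$\mathbb E\,\|(I-\Pi_b)y_b\|^2\le\frac{m+1}{5000(m+1)}\|y_b\|^2=\frac{\|y_b\|^2}{5000}.$$

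If (4) fails, then $\|(I-\Pi_b)y_b\|^2>\frac34\|y_b\|^2$. By Markov's inequality, this has probability at most $1/3750$. If $y_b=0$, then (4) holds trivially. The failures are conditionally independent across blocks, so Lemma A.1 completes the proof. ∎

### B.6 Proof of Theorem 4.1

Section B.1 verifies the class and the dimension. Lemma 6.2 gives soundness, since $B/7000\ge cN$.

The conclusions of Lemmas 6.4 and 6.5 hold together with probability at least $1-4e^{-cN}$. Suppose that they hold and that the output is accurate. By Lemma 6.3, at least $0.92B$ blocks are regular and satisfy both (3) and (4). We show that each of these blocks is flagged.

Let $x_1,\dots,x_k$ be the vectors in such a block $b$. Regularity gives $2\le k\le K$ and condition 1 of Definition 6.1. Write $w_b=\sum_ia_ix_i+y_b$. Since $\Pi_bx_i=0$ for every $i$,

$$\|y_b\|\le2\|\Pi_by_b\|=2\|\Pi_bw_b\|\le\frac1{3\sqrt K}\le\frac1{3\sqrt k}.$$

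Since $\langle x_i,u_b\rangle=\langle\mu_b,u_b\rangle=1$,

$$\sum_ia_i=\langle w_b-y_b,u_b\rangle\ge1-\frac14-\frac1{3\sqrt2}>\frac12.$$

Thus condition 2 holds, and the audit raises an alarm. The final assertion of the theorem follows by averaging over the prior. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.2

Condition on the ordered list $z_1,\dots,z_k$ of selected examples and on the output $\theta$, but not on their positions in $S$. The conditional law of $S$ places these examples in uniformly random distinct positions and fills the other positions independently from $\mathcal D$.

Now consider

$$\widetilde{\mathcal D}=\Big(1-\frac kn\Big)\mathcal D+\frac1n\sum_{i=1}^k\delta_{z_i},$$

where $\delta_z$ is the point mass at $z$. Generate $\widetilde S\sim\widetilde{\mathcal D}^n$ by first choosing one of the $k+1$ displayed mixture components for each position. Let $E$ be the event that each of the last $k$ components is chosen exactly once. Given $E$, the sample $\widetilde S$ has the conditional law of $S$ described above.

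Put $t_j=j!/j^j$ and $t_0=1$. We have $t_1/t_0=1$ and $t_j/t_{j-1}=(1-1/j)^{j-1}\ge1/e$ for $j\ge2$. Hence

$$\mathbb P(E)=\frac{n!}{(n-k)!}\,n^{-k}\Big(1-\frac kn\Big)^{n-k}=\frac{t_n}{t_{n-k}}\ge e^{-k}.$$

Soundness under $\widetilde{\mathcal D}$ gives $\mathbb E[Q(\theta,\widetilde S)\mid E]\le e^k\xi$. Average over the selected examples and the output. ∎

### C.2 Proof of Lemma 7.1

We first choose subgradients $g(z)$ of $f(\cdot,z)$ at $\theta_{\mathcal D}$, of norm at most one, such that $\bar g=\mathbb Eg(Z)+\varepsilon\theta_{\mathcal D}$ satisfies

$$\langle\bar g,\theta-\theta_{\mathcal D}\rangle\ge0\qquad\text{for all }\theta\in\Theta.\tag{7}$$

If $\beta<\infty$, take the gradients. Otherwise, extend each loss to $\mathbb R^d$ by $\inf_{\theta'\in\Theta}\{f(\theta',z)+\|\theta-\theta'\|\}$. This extension is convex and $1$-Lipschitz and agrees with $f$ on $\Theta$. The optimality condition for $\theta_{\mathcal D}$ and Lemma A.3 then give the required selection.

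By Lemma A.2, with probability at least $1-\delta$,

$$\Big\|\frac1n\sum_ig(Z_i)-\mathbb Eg(Z)\Big\|\le\eta.\tag{8}$$

Assume (8). For $\theta\in\Theta$, write $\Delta=\theta-\theta_{\mathcal D}$. Since $G_S$ is $\bar\lambda$-strongly convex on $\Theta$,

$$G_S(\theta)-G_S(\theta_{\mathcal D})\ge\langle\bar g,\Delta\rangle-\eta\|\Delta\|+\frac{\bar\lambda}2\|\Delta\|^2.\tag{9}$$

By (7), the right-hand side is at least $-\eta\|\Delta\|$. Thus $\theta_{\mathcal D}\in T(S)$, and so $\bar\theta_{\mathcal D}\in\Gamma(S)$.

If $\theta\in T(S)$, the left-hand side of (9) is at most $\eta\|\Delta\|$. Using (7) again, we get

$$\|\Delta\|\le\frac{4\eta}{\bar\lambda},\qquad\langle\bar g,\Delta\rangle\le2\eta\|\Delta\|\le\frac{8\eta^2}{\bar\lambda}.\tag{10}$$

The assumption on $n$ and (1) give

$$\eta^2\le\frac{4\log(e/\delta)}n\le\frac{\bar\lambda^2\varepsilon}{1024\bar\beta}.$$

If $\beta\ge1/\varepsilon$, then $\bar\beta=1/\varepsilon$ and $\eta\le\bar\lambda\varepsilon/32$. Since $G_{\mathcal D}$ is $2$-Lipschitz,

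$$G_{\mathcal D}(\theta)-G_{\mathcal D}(\theta_{\mathcal D})\le\frac{8\eta}{\bar\lambda}\le\frac\varepsilon4.$$

If $\beta<1/\varepsilon$, then $G_{\mathcal D}$ is $2\bar\beta$-smooth and has gradient $\bar g$ at $\theta_{\mathcal D}$. By (10),

$$G_{\mathcal D}(\theta)-G_{\mathcal D}(\theta_{\mathcal D})\le\langle\bar g,\Delta\rangle+\bar\beta\|\Delta\|^2\le\frac{24\bar\beta\eta^2}{\bar\lambda^2}\le\frac\varepsilon4.$$

The regularizer takes values in $[0,\varepsilon/2]$, so every member of $T(S)$ has excess error at most $3\varepsilon/4$. Passing to $\Gamma(S)$ adds at most $\varepsilon/4$. ∎

### C.3 Proof of Theorem 4.3

By Lemma 7.1, any algorithm that always outputs a member of $\Gamma(S)$ is an $(\varepsilon,\delta)$-learner.

For part (a), output a minimizer of $Q(\cdot,S)$ over the finite set $\Gamma(S)$. Whenever $\bar\theta_{\mathcal D}\in\Gamma(S)$, we have $Q(\hat\theta,S)\le Q(\bar\theta_{\mathcal D},S)$. The complementary event has probability at most $\delta$.

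For part (b), draw $\mathcal D'$ from the posterior given $S$, defining the posterior arbitrarily on a null set of the prior predictive law. Output $\bar\theta_{\mathcal D'}$ if it belongs to $\Gamma(S)$. Otherwise, output the first member of $\Gamma(S)$.

Under the prior, $(\mathcal D',S)$ and $(\mathcal D,S)$ have the same law. Hence $(\bar\theta_{\mathcal D'},S)$ has exactly the law of $(\bar\theta_{\mathcal D},S)$, and

$$\mathbb P(\hat\theta\ne\bar\theta_{\mathcal D'})=\mathbb P(\bar\theta_{\mathcal D}\notin\Gamma(S))\le\delta.$$

This proves the total variation bound. ∎

### C.4 Proof of Corollary 4.4

Suppose $C'N\le n\le c\kappa N$. Then $cN\ge c\kappa\ge C'$, so $1-1/10-4e^{-cN}\ge1/2$. Theorem 4.1 gives $\operatorname{Ev}(n)\ge cN$.

For the upper bound, minimize the regularized empirical risk on $k=\lceil320N\rceil$ randomly selected examples. By Lemma A.4, the expected excess value of $G_{\mathcal D}$ is at most $16/(\bar\lambda k)\le\varepsilon/20$. By Markov's inequality, it exceeds $\varepsilon/2$ with probability at most $1/10$. This algorithm is therefore an $(\varepsilon,1/10)$-learner.

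By Theorem 4.2, a $\xi$-sound audit that detects it must satisfy $e^k\xi\ge1/2$. Hence $\log(1/\xi)\le k+\log2\le322N$.

Finally, if $n\ge C'\kappa N$, Theorem 4.3(a) applies with $\delta=1/10$. An audit that detects all learners must then satisfy $\xi+1/10\ge1/2$, which gives $\log(1/\xi)<1$. ∎

### C.5 Proof of Theorem 4.5

We use the same learners. It suffices to establish the conclusion of Lemma 7.1 with probability at least $1-2\delta$.

Put $A=\mathbb EA_Z$, $\widehat A=\frac1n\sum_iA_{Z_i}$, and $\tau=16\bar\beta\log(d/\delta)/n$. We claim that, with probability at least $1-\delta$,

$$A\preceq2\widehat A+\tau I.\tag{11}$$

This is immediate if $\tau\ge\bar\beta$. Otherwise, apply Lemma A.5 to

$$X_i=(A+\tau I)^{-1/2}(A_{Z_i}+\tau I)(A+\tau I)^{-1/2},$$

with $R=2\bar\beta/\tau$. With the stated probability, $\widehat A+\tau I\succeq(A+\tau I)/2$, which is (11).

Assume (8) and (11). The derivations of $\bar\theta_{\mathcal D}\in\Gamma(S)$ and of (10) did not use a lower bound on $n$, so both still hold. For $\theta\in T(S)$, expanding the quadratic $G_S$ exactly in place of (9) gives

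$$\langle\bar g,\Delta\rangle+\tfrac12\langle\Delta,(\widehat A+\varepsilon I)\Delta\rangle\le2\eta\|\Delta\|\le\frac{8\eta^2}{\bar\lambda}.$$

Combining this with (7), (10), (11) and $\eta^2\le4\ell/n$, we obtain

$$\begin{aligned}
G_{\mathcal D}(\theta)-G_{\mathcal D}(\theta_{\mathcal D})
&=\langle\bar g,\Delta\rangle+\tfrac12\langle\Delta,(A+\varepsilon I)\Delta\rangle\\
&\le\frac{16\eta^2}{\bar\lambda}+\frac{8\tau\eta^2}{\bar\lambda^2}\\
&\le\varepsilon\left(\frac{64N\ell}{n}+\frac{512\,\kappa N\ell\log(d/\delta)}{n^2}\right)\le\frac\varepsilon4.
\end{aligned}$$

As in Section C.2, regularization and rounding add at most $3\varepsilon/4$. Every member of $\Gamma(S)$ is therefore accurate, and the argument of Section C.3 applies. ∎
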